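\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\Svar}{S^{-}}

\title{The Cheapest Gain Sets the Price:\\ A Short Proof of No Free Lunch in RLVR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards (RLVR) can improve a model on
average while making it worse on individual prompts. When is such a loss
unavoidable? Liu's no-free-lunch theorem answers this for strategies shared
across prompts: exactly when some positive prices on prompts give all strategies
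the same value, and in particular when strategies specialize. The original proof
uses Stiemke's lemma, a Neumann series, and a perturbation argument. We prove the
whole theorem with one derivative and one chain of inequalities, quoting no
duality theorem and inverting no matrix. The prices are read off the losses of
the cheapest way to gain pass@1. Specialization is handled by following an update
until some strategy has weight zero, which also doubles the tolerated overlap
between strategies and gives the best possible constant. We add elementary proofs
for the companion theorem on pass@$k$ crossings and correct its order-preserving
clause, which is false as stated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model trained by reinforcement learning with verifiable rewards
(RLVR) often beats its base model with one sample and loses to it with many
\cite{yue}. Liu \cite{liu} studies this in a model where a policy is a mixture of
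strategies shared by all prompts. The headline result there is a no-free-lunch
theorem \cite[Theorem~2]{liu}. Every pass@1 gain hurts some prompt if and only if
the prompts can be given positive prices that equalize the strategies, and this
happens whenever the strategies are sufficiently specialized.

The proof in \cite{liu} has two substantial steps. The equivalence is obtained by
citing Stiemke's theorem of the alternative. The specialization criterion is
obtained by building prices: a square submatrix is inverted by a Neumann series,
the solution is checked to be positive, and an openness argument extends it to
the remaining prompts.

We replace each step by a direct look at an update. For the equivalence, take the
direction that gains one unit of pass@1 at the least mean squared loss. If it
loses nothing, it is a free lunch. Otherwise \emph{its losses give the prices}.
For specialization, start at the uniform policy and follow any direction until
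some strategy has weight zero. The prompt that relied on that strategy is then
worse off.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short, self-contained proof (Theorem \ref{thm:nfl}).} All parts
of the no-free-lunch theorem are proved in Section \ref{sec:nfl}. The only
analysis used is that a continuous function attains its minimum on a compact set,
and that a derivative vanishes at a minimum along a line.
\item \textbf{The sharp constant (Proposition \ref{prop:sharp}).} The same proof
weakens the specialization hypothesis $(M-1)\varepsilon<d/2$ to
$(M-1)\varepsilon<d$, and the conclusion can fail at equality.
\item \textbf{The companion theorem (Theorem \ref{thm:price}).} We prove the
pass@$k$ statements without total positivity or Watson's lemma, attain the
crossing bound by an explicit tilt, and repair the order-preserving clause. The
proof of Theorem \ref{thm:nfl} does not use this part.
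\end{itemize}

\section{Model and results}
\label{sec:model}

\paragraph{Setup.}
We work in the model of \cite{liu}. Strategy $j\in[M]$ solves prompt $x\in[N]$
with probability $q_{xj}\in[0,1]$, and $Q=(q_{xj})$. Prompts are drawn from a
distribution $\D$ with every $\D(x)>0$, for instance the uniform one, and
$\E v=\sum_x\D(x)v_x$ for $v\in\R^N$. A policy is a probability vector
$w\in\R^M$. Its success on prompt $x$ is $p_x(w)=(Qw)_x$, and its pass@1 is
$\inner fw$, where $f_j=\sum_x\D(x)q_{xj}$ is the fitness of strategy $j$.

A \emph{tangent} is a vector $h\in\R^M$ with $\one^\top h=0$. It changes the
successes by $Qh$ and pass@1 by $\inner fh=\E[Qh]$, and it \emph{lowers} prompt
$x$ if $(Qh)_x<0$. A \emph{free lunch} is a tangent with $Qh\ge0$ and $Qh\ne0$,
that is, one that raises pass@1 and lowers no prompt. Every tangent is a feasible
direction at every interior policy, so the notion is the same at all of them. We
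take $M\ge2$, since for $M=1$ there is no nonzero tangent and any prices will do.

\paragraph{Comparison objects.}
These are needed only for Theorem \ref{thm:price}. Given an interior base policy
$w_0$ and a trained policy $w$, put $\alpha=Qw_0$, $\beta=Qw$, and
\[
\Delta_k=\E\big[(1-\alpha)^k-(1-\beta)^k\big],
\qquad
G(p)=\D\{x:\beta_x\le p\}-\D\{x:\alpha_x\le p\}.
\]
Thus $\Delta_k$ is the gain in pass@$k$. The symbol $\Svar$ counts sign changes,
ignoring zeros, and a \emph{crossing} is a sign change of $k\mapsto\Delta_k$. The
trained policy is a \emph{tilt} if $w_j\propto w_{0,j}e^{\tau f_j}$ for some
$\tau>0$.

\subsection{Assumptions}

\begin{assumption}[Exclusive specialization]
\label{ass:excl}
Every strategy $j$ has an \emph{exclusive} prompt: a prompt $x$ with $q_{xj}>0$
and $q_{x\ell}=0$ for all $\ell\ne j$.
\end{assumption}

\begin{assumption}[Dominant specialization]
\label{ass:dom}
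There are $d,\varepsilon$ with $(M-1)\varepsilon<d$ such that every strategy $j$
has a prompt $x$ with $q_{xj}\ge d$ and $q_{x\ell}\le\varepsilon$ for all
$\ell\ne j$.
\end{assumption}

Assumption \ref{ass:dom} is weaker than its counterpart in \cite{liu}, which asks
for $(M-1)\varepsilon<d/2$. Assumption \ref{ass:excl} is its case
$\varepsilon=0$.

\begin{assumption}[Fine coverage]
\label{ass:fine}
Some prompt $x^\star$ of least base success has $\alpha_{x^\star}>0$, and every
$j$ with $q_{x^\star j}>0$ has $f_j<\inner f{w_0}$.
\end{assumption}

The condition $\alpha_{x^\star}>0$ is implicit in \cite{liu}. It is needed
because a success probability of zero cannot fall.

\subsection{Statements}

\begin{theorem}[No free lunch; {\cite[Theorem~2]{liu}}, with a weaker hypothesis in (b$'$)]
\label{thm:nfl}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Exact condition.)} The following are equivalent.
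\begin{enumerate}
\item[(i)] There is no free lunch.
\item[(ii)] $f+Q^\top y'=\mu'\one$ for some $y'\in\R^N_{\ge0}$ and $\mu'\in\R$.
\item[(iii)] $Q^\top y=\mu\one$ for some $y\in\R^N_{>0}$ and $\mu\in\R$.
\end{enumerate}
\item[(b)] \emph{(Exclusive specialization.)} Under Assumption \ref{ass:excl}
there is no free lunch, and a tangent with $h_j<0$ lowers every prompt exclusive
to $j$.
\item[(b$'$)] \emph{(Dominant specialization.)} Under Assumption \ref{ass:dom}
every nonzero tangent lowers some prompt, and (i)--(iii) hold.
\item[(c)] \emph{(A dominating strategy.)} Suppose that $q_{xj^\star}\ge q_{xj}$
for all $x,j$ and that the columns of $Q$ are not all equal. Then moving from any
interior policy toward strategy $j^\star$ is a free lunch.
\end{enumerate}
\end{theorem}

The proviso in (c) appears in the proof in \cite{liu}. If all columns are equal,
no tangent changes any success probability.

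\begin{proposition}[The constant is sharp]
\label{prop:sharp}
For every $M\ge2$, Theorem \ref{thm:nfl}(b$'$) becomes false if Assumption
\ref{ass:dom} allows $(M-1)\varepsilon=d$.
\end{proposition}

\begin{theorem}[The pass@$k$ price; {\cite[Theorem~3]{liu}}, with (d) corrected]
\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Crossing bound.)} There are at most $\Svar(G)$ crossings,
whether $k$ ranges over the positive integers or the positive reals.
\item[(b)] \emph{(Tightness.)} For each $m\ge0$, some tilt with two strategies
and uniform $\D$ has $\Svar(G)=m$ and exactly $m$ crossings.
\item[(c)] \emph{(Forced crossover.)} Under Assumption \ref{ass:fine}, every tilt
has $\beta_{x^\star}<\min_x\alpha_x$ and $\Delta_k<0$ for all large $k$. So a
tilt that raises pass@1 has a crossing.
\item[(d)] \emph{(Order preservation.)} If $\beta_x=\phi(\alpha_x)$ with $\phi$
nondecreasing, then $\Svar(G)\le\Svar\big(p\mapsto\phi(p)-p\big)$. In particular
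there is at most one crossing if $\phi$ crosses the diagonal at most once. A
strictly increasing $\phi$ can give two crossings.
\item[(e)] \emph{(Loss without crossover.)} Under Assumption \ref{ass:excl}
alone, a tilt can lower a prompt and still have $\Delta_k>0$ for every $k$.
\end{enumerate}
\end{theorem}

\paragraph{What is simpler, and why.}
Theorem \ref{thm:nfl}(a) contains all of Stiemke's lemma, because every subspace
of $\R^N$ has the form $\{Qh:\one^\top h=0\}$: take the columns $\frac12\one$ and
$\frac12\one+z_i$, for short vectors $z_i$ spanning it. Citing the lemma
therefore leaves the work of (a) to the reference. We do that work in one
paragraph, which also gives a formula for the prices. The larger saving is in
(b$'$). We rule out a free lunch directly and let (a) supply the prices, so the
matrix inverse, the norm estimate, the positivity check and the perturbation all
disappear.

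\section{The pass@1 price}
\label{sec:price}

We give the complete proof of Theorem \ref{thm:nfl} here. Proposition
\ref{prop:sharp} and Theorem \ref{thm:price} are proved in the appendix.

\subsection{No free lunch}
\label{sec:nfl}

\paragraph{The cheapest gain (Theorem \ref{thm:nfl}(a)).}
If (ii) holds, then $y_x=\D(x)+y'_x$ gives (iii). If (iii) holds, every tangent
has $y^\top Qh=\mu\one^\top h=0$, which gives (i).

Assume (i). If $f$ is constant, (ii) holds with $y'=0$. Otherwise the affine
space
\[
A=\{Qh:\ \one^\top h=0,\ \E[Qh]=1\}\subseteq\R^N
\]
is nonempty. Write $v_x^-=\max(-v_x,0)$ for the loss on prompt $x$, and choose
$v\in A$ minimizing $\lambda=\E[(v^-)^2]$. A minimizer exists because the
sublevel sets are compact: a bound on $\E[(v^-)^2]$ bounds each $v_x$ from below,
and then $\E v=1$ bounds each from above. By (i), $\lambda>0$.

Let $z$ be the difference of columns $j$ and $\ell$ of $Q$, so that
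$\E z=f_j-f_\ell$. The line through $v$ in direction $z-(\E z)v$ lies in $A$. The
function $s\mapsto(s^-)^2$ has derivative $-2s^-$, and $s^-s=-(s^-)^2$, so
stationarity along this line reads
\[
0=\E\big[v^-\big(z-(\E z)v\big)\big]
=\sum_x\D(x)\,v_x^-\,(q_{xj}-q_{x\ell})+\lambda\,(f_j-f_\ell).
\]
As $j$ and $\ell$ are arbitrary, this is (ii) with
$y'_x=\D(x)\,v_x^-/\lambda$. \hfill$\square$

\paragraph{Walking to the boundary (Theorem \ref{thm:nfl}(b,b$'$)).}
Let $h\ne0$ be a tangent. Move from the uniform policy $u$ along $h$ until the
first time $t>0$ at which $w=u+th$ has a zero weight, say $w_j=0$. Take the
prompt $x$ that Assumption \ref{ass:dom} assigns to $j$, and put
$\rho=\max_{\ell\ne j}q_{x\ell}$. Since $(M-1)\rho<q_{xj}$,
\begin{equation}
\label{eq:walk}
p_x(w)\;\le\;\rho\;<\;\frac{q_{xj}+\rho}{M}\;\le\;p_x(u).
\end{equation}
So $h$ lowers $x$, and (b$'$) follows from (a). Part (b) is the case
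$\varepsilon=0$, together with the identity $(Qh)_x=q_{xj}h_j$ on prompts
exclusive to $j$. \hfill$\square$

\paragraph{A dominating strategy (Theorem \ref{thm:nfl}(c)).}
For interior $w$, the tangent $h=e_{j^\star}-w$ has
$(Qh)_x=\sum_jw_j(q_{xj^\star}-q_{xj})\ge0$. The sum is positive on any prompt
where two columns differ. \hfill$\square$

\subsection{The pass@$k$ price}
\label{sec:passk}

\paragraph{Argument for Theorem \ref{thm:price}.}
The numbers $-\Delta_k/k$ are moments of $G$. Multiplying $G$ by a linear factor
removes one of its sign changes and acts on the rescaled moments as a first
difference, which gives (a) by induction. For (b), we use failure probabilities
that are powers of $1/2$. Then $\Delta_k$ is a polynomial in $2^{-k}$, and we
choose its roots. Part (c) compares two geometric sequences, and (e) is an
example with two prompts.

\paragraph{The correction in (d).}
In \cite{liu}, part (d) asserts $\Svar(G)\le1$ for every increasing $\phi$. An
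increasing map can, however, cross the diagonal several times. Take three equally
likely prompts with
\begin{equation}
\label{eq:counter}
\alpha=(0.50,\ 0.75,\ 0.80),\qquad \beta=(0.55,\ 0.60,\ 0.95).
\end{equation}
The order of the prompts is preserved. Yet
$3\cdot20^k\Delta_k=10^k+5^k+4^k-9^k-8^k-1$ takes the values $1,-5,-53,223$ at
$k=1,2,3,4$, so the curves cross twice.

\section{Related work}
\label{sec:related}

The model and the original forms of both theorems are due to Liu \cite{liu}. Our
proofs draw on three older subjects.

\paragraph{Theorems of the alternative.}
Stiemke's own proof \cite{stiemke}, reproduced in \cite[Section~5]{stengel}, is
an induction with two cases and a perturbation. Dax \cite{dax} proves the related
lemma of Farkas by an active-set method for least squares. The two shortest
proofs we know are also the closest to ours. One separates the subspace from the
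probability simplex at a nearest point, which involves an optimum under
inequality constraints and a variational inequality. The other maximizes an
increasing concave utility, such as the exponential one, as in Rogers' approach
to no-arbitrage \cite{rogers}. There the existence of the optimum is a separate
step that uses the no-arbitrage hypothesis.

Our proof of (a) combines these two ideas, since $\E[(v^-)^2]$ is both a utility
loss and a squared distance to the nonnegative orthant. Fixing the gain makes the
optimum exist whether or not there is a free lunch, and it leaves no inequality
constraint. This is a modest saving over those two proofs, and the variational
method itself is not new. The quantity we optimize is equivalent to the Sortino
ratio \cite{sortino}. Dualities between gain per unit of loss and bounds on
prices are developed in \cite{bernardo,rokhlin}.

\paragraph{Diagonal dominance.}
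The walk selects the most negative coordinate of $h$. Selecting an extreme
coordinate is the standard device for diagonally dominant matrices. Inequality
\eqref{eq:walk} uses only that the off-diagonal entries of a row lie below the
row mean. That condition is known from nonsingularity criteria
\cite{hoffman,carnicer} and defines the $B$-matrices of Pe\~na \cite{pena} when
the row means are positive.

\paragraph{Sign changes.}
Liu derives the crossing bound from total positivity \cite{karlin}. In terms of
moments it is a classical result of Fej\'er \cite{fejer}, and our induction is
the discrete form of Laguerre's proof of Descartes' rule \cite{laguerre}. We
include it to keep the paper self-contained.

\section{Concurrent work}
\label{sec:concurrent}

The current version of Yang's paper \cite{yang} states a sign-change bound for
pass@$k$ under arbitrary Markov kernels, as well as a single-crossing theorem for
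deterministic maps. Gui et al.\ \cite{gui} apply Laguerre's argument to
best-of-$N$ curves. We claim no priority for the crossing bound. What this paper
adds to \cite{liu} is the proof in Section \ref{sec:nfl}, the sharp
specialization constant, the explicit tilts, and the correction of Theorem~3(d)
there.

\begin{thebibliography}{99}

\bibitem{bernardo}
A.~E. Bernardo and O.~Ledoit. Gain, loss, and asset pricing.
\emph{J. Political Economy} 108 (2000), 144--172.

\bibitem{carnicer}
J.~M. Carnicer, T.~N.~T. Goodman, and J.~M. Pe\~na. Linear conditions for
positive determinants. \emph{Linear Algebra Appl.} 292 (1999), 39--59.

\bibitem{dax}
A.~Dax. An elementary proof of Farkas' lemma. \emph{SIAM Review} 39 (1997),
503--507.

\bibitem{fejer}
L.~Fej\'er. Nombre des changements de signe d'une fonction dans un intervalle et
ses moments. \emph{C. R. Acad. Sci. Paris} 158 (1914), 1328--1331.

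\bibitem{gui}
C.~Gui, Y.~Shao, L.~Li, J.~Guo, and M.~Wang. Whether or where? Tail calibration
signals finite-budget reward hacking in best-of-$N$ selection.
arXiv:2610.34375, 2026.

\bibitem{hoffman}
A.~J. Hoffman. On the nonsingularity of real matrices. \emph{Math. Comp.} 19
(1965), 56--61.

\bibitem{karlin}
S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem{laguerre}
E.~Laguerre. M\'emoire sur la th\'eorie des \'equations num\'eriques.
\emph{J. Math. Pures Appl.} (3) 9 (1883), 99--146.

\bibitem{liu}
Y.~Liu. There is no free lunch in RLVR: Every pass@1 gain has a pass@$k$ price.
arXiv:2610.39295, 2026.

\bibitem{pena}
J.~M. Pe\~na. A class of $P$-matrices with applications to the localization of
the eigenvalues of a real matrix. \emph{SIAM J. Matrix Anal. Appl.} 22 (2001),
1027--1037.

\bibitem{rogers}
L.~C.~G. Rogers. Equivalent martingale measures and no-arbitrage.
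\emph{Stochastics and Stochastics Reports} 51 (1994), 41--49.

\bibitem{rokhlin}
D.~Rokhlin and W.~Schachermayer. A note on lower bounds of martingale measure
densities. arXiv:math/0505411, 2005.

\bibitem{sortino}
F.~A. Sortino and L.~N. Price. Performance measurement in a downside risk
framework. \emph{J. Investing} 3(3) (1994), 59--64.

\bibitem{stengel}
B.~von Stengel. Zero-sum games and linear programming duality.
arXiv:2205.11196, 2022.

\bibitem{stiemke}
E.~Stiemke. \"Uber positive L\"osungen homogener linearer Gleichungen.
\emph{Math. Ann.} 76 (1915), 340--342.

\bibitem{yang}
C.~Yang. When pass@$k$ crossovers are real---and why: Paired inference and the
Markov kernel of RLVR. arXiv:2609.22547, 2026.

\bibitem{yue}
Y.~Yue et al. Does reinforcement learning really incentivize reasoning capacity
in LLMs beyond the base model? arXiv:2504.13837, 2025.

\end{thebibliography}

\appendix
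\section*{Appendix: remaining proofs}

All examples below use the uniform distribution on prompts.

\section{Proof of Proposition \ref{prop:sharp} (the constant is sharp)}

Fix $d\in(0,1]$ and $\varepsilon=d/(M-1)$. Let $Q$ be the $M\times M$ matrix with
$d$ on the diagonal, $\varepsilon$ in the rest of the last column, and zeros
elsewhere. The tangent $h=(-1,\dots,-1,M-1)$ has $Qh=(0,\dots,0,(M-1)d)$, so it
is a free lunch. \hfill$\square$

\section{Proof of Theorem \ref{thm:price} (the pass@$k$ price)}

We first note that \emph{any $\alpha,\beta\in(0,1)^N$ with $\E\beta>\E\alpha$
come from a tilt with two strategies}. Let $Q$ have the columns
$\alpha-\eta(\beta-\alpha)$ and $\beta+\eta(\beta-\alpha)$, with $\eta>0$ small
enough that all entries lie in $[0,1]$. The policies proportional to
$(1+\eta,\eta)$ and $(\eta,1+\eta)$ have success vectors $\alpha$ and $\beta$. A
tilt multiplies the odds of the second strategy by $e^{\tau(f_2-f_1)}$, and
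$f_2>f_1$, so some $\tau>0$ carries the first policy to the second.

\paragraph{(a) Crossing bound.}
For bounded measurable $g$, put $I_k(g)=\int_0^1(1-p)^{k-1}g(p)\,\mathrm dp$.
Averaging the identity $(1-a)^k=k\int_a^1(1-p)^{k-1}\,\mathrm dp$ over prompts
gives $\Delta_k=-kI_k(G)$. We show that if $r$ points cut $(0,1)$ into open
intervals on which $g$ is alternately nonnegative and nonpositive, starting with
either sign, then the sequence $(I_k(g))_{k\ge1}$ has at most $r$ sign changes.
The step function $G$ satisfies this hypothesis with $r=\Svar(G)$.

The case $r=0$ is clear. Otherwise let $c$ be one of the points. Then
$\tilde g(p)=(c-p)g(p)$ satisfies the hypothesis with $r-1$ points, and the
numbers $J_k=I_k(g)/(1-c)^k$ obey
\[
J_{k+1}-J_k=I_k(\tilde g)/(1-c)^{k+1}.
\]
Suppose that $J$ alternates in sign at $k_0<\dots<k_n$. Between $k_{i-1}$ and
$k_i$ some increment has the sign of $J_{k_i}$, so the increments change sign at
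least $n-1$ times. By induction $n-1\le r-1$.

This proves (a) at integer budgets for any $\alpha,\beta\in[0,1]^N$. Replacing
each success probability $p$ by $1-(1-p)^{1/s}$ preserves $\Svar(G)$ and turns
$\Delta_k$ into $\Delta_{k/s}$. Hence the bound holds at the positive multiples
of $1/s$ for every integer $s\ge1$, and at real budgets by continuity.
\hfill$\square$

\paragraph{(b) Tightness.}
The polynomial
\[
P(z)=z(1-z)\prod_{r=1}^m\big(2^{r+2}z-3\big)
\]
has integer coefficients that sum to zero. It can therefore be written as
$\sum_{x=1}^N(z^{a_x}-z^{b_x})$ for some $N$ and some
$a_x,b_x\in\{1,\dots,m+2\}$. Put $\alpha_x=1-2^{-a_x}$ and $\beta_x=1-2^{-b_x}$,
so that $\Delta_k=P(2^{-k})/N$. For integer $k\ge1$, the factor $2^{r+2-k}-3$ is
negative if $r<k$ and positive otherwise. Thus $\Delta_k$ has sign $(-1)^{k-1}$
for $k=1,\dots,m+1$, and there are at least $m$ crossings.

There are at most $m+2$ success levels, so $G$ has at most $m+1$ nonzero steps
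and $\Svar(G)\le m$. By (a), both counts equal $m$. Since $\Delta_1>0$, the pair
$\alpha,\beta$ comes from a tilt. \hfill$\square$

\paragraph{(c) Forced crossover.}
By convexity, the normalizer $\sum_\ell w_{0,\ell}e^{\tau f_\ell}$ is at least
$e^{\tau\inner f{w_0}}$. Hence every strategy with $q_{x^\star j}>0$ strictly
loses weight. There is at least one such strategy, so
$\beta_{x^\star}<\alpha_{x^\star}=\min_x\alpha_x$. Consequently
\[
\Delta_k\le(1-\alpha_{x^\star})^k-\D(x^\star)(1-\beta_{x^\star})^k,
\]
which is negative for all large $k$. \hfill$\square$

\paragraph{(d) Order preservation.}
If $G(p)>0$, some prompt has $\beta_x\le p<\alpha_x$. If $G(p)<0$, some prompt
has $\alpha_x\le p<\beta_x$. In each case $\phi(\alpha_x)-\alpha_x$ has the sign
of $-G(p)$. Suppose that $G$ has opposite signs at $p<p'$, and let $x,x'$ be such
prompts for $p,p'$. Then either $\beta_x\le p<p'<\beta_{x'}$ or
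$\alpha_x\le p<p'<\alpha_{x'}$. As $\phi$ is nondecreasing, both cases give
$\alpha_x<\alpha_{x'}$. So every alternation of $G$ yields an equally long
alternation of $\phi(p)-p$.

The pair \eqref{eq:counter} has a strictly increasing $\phi$ and two crossings.
It comes from a tilt because $\E\beta>\E\alpha$. \hfill$\square$

\paragraph{(e) Loss without crossover.}
Take $Q=\operatorname{diag}(1,\frac12)$ and $w_0=(\frac15,\frac45)$, so that
Assumption \ref{ass:excl} holds and $f=(\frac12,\frac14)$. The tilt with
$\tau=4\log4$ is $(\frac12,\frac12)$. It moves the successes from
$\alpha=(\frac15,\frac25)$ to $\beta=(\frac12,\frac14)$, which lowers the second
prompt. Since $\beta_1>\alpha_2$ and $\beta_2>\alpha_1$, we have $\Delta_k>0$ for
every $k>0$. \hfill$\square$

\end{document}
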